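\documentclass[final,conference,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\TB}{\text{BP-T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Rin}{R^{\mathrm{in}}}
\newcommand{\blam}{\boldsymbol\lambda}
\newcommand{\mean}[1]{\mathbb{E}\!\left[#1\right]}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{A One-Slot Proof of Throughput Optimality in\\
Overlay Networks with Non-Overlapping Tunnels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an overlay network, routing decisions are taken only at nodes called
\emph{routers}, which are joined by fixed multi-hop paths called
\emph{tunnels}. Paschos and Modiano proved that backpressure becomes maximally
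stable in such a network once a threshold is placed on the backlog of each
tunnel. The setting is that of non-overlapping, work-conserving tunnels,
bounded i.i.d.\ arrivals, and destinations reachable from every router. Their
proof compares the policy with a randomized oracle over a long block of slots.
We give a short, self-contained proof of the same theorem that examines a
single slot and uses no comparison policy. It rests on a potential that makes
a tunnel behave like one queue served at the bottleneck rate. Under the same
assumptions, the proof also shows that a threshold linear in the tunnel length
is enough, and that the average backlog is $O(1/\epsilon)$ when the arrival
rates have slack $\epsilon$.
\end{abstract}

\section{Introduction}

To carry as much traffic as its links allow, a network must in general spread
each session over several paths. The \emph{backpressure} policy \cite{TE92}
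does so online, with no knowledge of the demands. Part of its appeal is its
proof: a one-slot calculation with a quadratic Lyapunov function shows that it
is throughput optimal \cite{GNT06}.

That calculation needs control of every node. In an \emph{overlay} only the
routers are controlled, and packets travel between them through tunnels of
legacy nodes called \emph{forwarders}. Jones et al.\ \cite{JPSM14} showed that
a few well-placed routers can preserve the full throughput region, but that
plain backpressure among them may fail to attain it. Paschos and Modiano
\cite{PM14} introduced Threshold-based Backpressure ($\TB$), which stops feeding
a tunnel whose backlog exceeds a threshold, and proved it maximally stable for
non-overlapping tunnels. Later work treats overlapping tunnels \cite{RSM16} and
more general uncontrollable nodes \cite{LM19} by means of other policies. To our
knowledge, the original argument is the only proof of the theorem on $\TB$.

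The difficulty is that $\TB$ may send nothing into a tunnel even when the
differential backlog across it is huge. Hence the quadratic function need not
drift downward in a given slot. The proof in \cite{PM14} passes to $K$ slots,
where $K$ depends on the load. It determines the output of a loaded tunnel,
builds a randomized oracle policy from a flow decomposition, and shows that the
oracle never reloads a tunnel and so loses little service. It then compares the
two policies by cutting each sample path into overload subperiods.

\emph{In this paper we prove the theorem of \cite{PM14}, in the same model, by
a one-slot calculation that needs none of these steps.} We attach to each
tunnel a bounded potential that falls by at least the bottleneck capacity
whenever the threshold blocks the input (Lemma~\ref{lem:pot}). Weighted by the
differential backlog and added to the Lyapunov function, it pays for the
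blocked transmission in the same slot. The resulting drift bound has the form
of that for ordinary backpressure, with each tunnel replaced by its bottleneck
link.

The ingredients have precedents. The model, the policy and the per-session
accounting of packets in flight are from \cite{PM14}. The reduction of a
deterministic tandem to its slowest server goes back to Avi-Itzhak \cite{AI65}
and Friedman \cite{F65}, and our potential is a one-slot form of that principle.
That a window covering the bandwidth-delay product keeps a path busy is
standard in flow control \cite[Ch.~6]{BG92}. Lyapunov functions that multiply an
unbounded queue by a function of bounded ones were used for finite-buffer
networks by Giaccone, Leonardi and Shah \cite{GLS07} and by Le, Modiano and
Shroff \cite{LMS12}. Our contribution is the particular function
\eqref{eq:L} and the proof that it gives. None of the cited results is assumed
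below.

\section{System Model}\label{sec:model}

We use the model of \cite{PM14}, with lighter notation.

\subsection{Routers and Tunnels}

The overlay is a finite directed graph with routers $\V$ and tunnels $\E$.
Tunnel $e=(i,j)$ is a physical path from $i$ to $j$ through forwarders
$1,\dots,M_e$. Its links are numbered $0,\dots,M_e$, so that link $k\ge1$ leaves
forwarder $k$. Link $k$ has capacity $R_e^k>0$. The input capacity and the
bottleneck capacity are
\[
\Rin_e\triangleq R_e^0,\qquad r_e\triangleq\min_{0\le k\le M_e}R_e^k .
\]
A direct link between routers is the case $M_e=0$. We write $\mathrm{In}(i)$ and
$\mathrm{Out}(i)$ for the tunnels entering and leaving $i$, $d_{\max}$ for the
largest size of these sets, and $R_{\max}$ for the largest link capacity.

\begin{definition}[Non-Overlapping Tunnels]
The tunnels are non-overlapping if, once the input link is removed from each,
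no two of them have a link in common.
\end{definition}

We assume this throughout. Thus the queue in front of a link $k\ge1$ serves one
tunnel only.

\subsection{Queues in the Overlay}

Each session $c$ in a finite set $\C$ has a destination router, which can be
reached in the overlay from every router.\footnote{Reachability is implicit in
\cite{PM14}. Without it, the strict flow inequalities \cite[eq.~(5)]{PM14} have
no solution, as one sees by summing them over the routers that cannot reach the
destination.}
Time is slotted and the network is initially empty. At the end of slot $t$,
router $i$ receives $A_i^c(t)\le A_{\max}$ new packets of session $c$. The arrivals
are i.i.d.\ over slots with means $\lambda_i^c$, and no decision depends on
arrivals that have not yet occurred.

In slot $t$ the routing policy offers $\mu_e^c(t)\ge0$ packets of session $c$ to
tunnel $e$, and we put $\mu_e(t)\triangleq\sum_c\mu_e^c(t)$. At most the offered
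number enter.\footnote{In \cite{PM14} a router that is short of packets pads
the transmission with dummies. We count a dummy with the session that it pads.
The proof applies with or without padding, and whether or not dummies are
discarded at the tunnel exit.}
Let $\phi_e^c(t)$ be the number of session $c$ packets that the tunnel hands to
its last router. The router backlogs obey
\begin{equation}\label{eq:Q}
Q_i^c(t+1)=\big(Q_i^c(t)-b_i^c(t)\big)^+ + a_i^c(t),
\end{equation}
where $x^+\triangleq\max\{x,0\}$ and
\[
a_i^c\triangleq A_i^c+\sum_{e\in\mathrm{In}(i)}\phi_e^c,\qquad
b_i^c\triangleq\sum_{e\in\mathrm{Out}(i)}\mu_e^c .
\]
The exception is the destination $i$ of $c$, where $Q_i^c=A_i^c=0$ at all times.
Such pairs $(i,c)$ are left out of the rate vector $\blam=(\lambda_i^c)$.

Let $X_e^c(t)$ count the session $c$ packets inside tunnel $e$, and let
$F_e(t)\triangleq\sum_cX_e^c(t)$ be the tunnel backlog. Then
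\begin{equation}\label{eq:X}
X_e^c(t+1)\le X_e^c(t)+\mu_e^c(t)-\phi_e^c(t).
\end{equation}

\subsection{Forwarding Inside Tunnels}

Let $F_e^k(t)$ be the part of $F_e(t)$ held by forwarder $k$. Forwarding is
\emph{work-conserving}: in slot $t$ this forwarder sends
$\min\{F_e^k(t),R_e^k\}$ packets, which are available at the next node in slot
$t+1$. Which packets it sends is arbitrary.

A tunnel running steadily at its bottleneck rate needs $r_e$ packets at each
forwarder. We define its \emph{potential} as the largest excess over this
amount in an initial segment:
\begin{equation}\label{eq:G}
G_e(t)\triangleq\max_{0\le k\le M_e}
\big[F_e^1(t)+\dots+F_e^k(t)-k\,r_e\big].
\end{equation}
The term $k=0$ is zero, so $0\le G_e(t)\le F_e(t)$.

\begin{lemma}[Drift of the Tunnel Potential]\label{lem:pot}
In any slot in which $\mu_e(t)\ge r_e$ or $F_e(t)\ge(M_e+1)r_e$, we have
\[
G_e(t+1)-G_e(t)\le\mu_e(t)-r_e .
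\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:pot}.\end{proof}

\section{The Dynamic Routing Problem}

As in \cite{PM14}, the class $\Pi$ consists of the policies that satisfy
$\mu_e(t)\le\Rin_e$ for each tunnel and each slot.

\begin{definition}[Stability]
The network is stable if
\[
\limsup_{n\to\infty}\frac1n\sum_{t=0}^{n-1}
\mathbb{E}\Big[\sum_{i,c}Q_i^c(t)+\sum_eF_e(t)\Big]<\infty .
\]
\end{definition}

Let $\Lambda^\pi(\V)$ be the closure of the set of rate vectors at which $\pi$
is stable. The \emph{throughput region} $\Lambda(\V)$ is the closure of the set
of rate vectors at which some $\pi\in\Pi$ is stable. A policy is
\emph{maximally stable} if its region contains $\Lambda^\pi(\V)$ for every
$\pi\in\Pi$.

\subsection{An Outer Bound on the Throughput Region}

Call $q=(q_i^c)$ a \emph{price vector} if it is nonnegative and $q_i^c=0$ at the
destination of $c$. The weight of tunnel $e=(i,j)$ under $q$ is
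\[
w_e(q)\triangleq\max_{c\in\C}\,(q_i^c-q_j^c)^+ .
\]

\begin{lemma}[Price Inequality]\label{lem:price}
If $\blam\in\Lambda(\V)$, then every price vector $q$ satisfies
\begin{equation}\label{eq:price}
\sum_{i,c}q_i^c\lambda_i^c\le\sum_e r_e\,w_e(q).
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:price}.\end{proof}

Inequality \eqref{eq:price} is the classical dual form \cite{OK71} of the
multicommodity flow conditions by which \cite{PM14} describes $\Lambda(\V)$. We
prove it directly, so that we need not assume that description.

\section{The Threshold Routing Policy}

The backlog vector $Q(t)$ is a price vector, and we write
$W_e(t)\triangleq w_e(Q(t))$. Give each tunnel a threshold
\begin{equation}\label{eq:T}
T_e\ge(M_e+1)\,r_e .
\end{equation}
In \cite[eqs.~(3), (7)]{PM14} all tunnels use the threshold
\[
T=\max_e\Big[M_er_e+\tfrac{M_e(M_e-1)}2\max_kR_e^k\Big]+\max_e\Rin_e .
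\]
Since $\Rin_e\ge r_e$, this choice satisfies \eqref{eq:T}.

\medskip
\noindent\rule{\columnwidth}{0.4pt}

\centerline{\textbf{Threshold-based Backpressure ($\TB$) \cite{PM14}}}

\noindent\rule[0.05in]{\columnwidth}{0.4pt}

In slot $t$, treat each tunnel $e=(i,j)$ as follows.
\begin{itemize}
\item If $W_e(t)>0$ and $F_e(t)\le T_e$, pick any one session that maximizes
$Q_i^c(t)-Q_j^c(t)$, and offer $\Rin_e$ of its packets.
\item Otherwise, offer nothing.
\end{itemize}
\noindent\rule[0.05in]{\columnwidth}{0.4pt}

A tunnel gains at most $R_{\max}$ packets in a slot, and gains none while it is
above its threshold. Therefore, for all $t$,
\begin{equation}\label{eq:Fmax}
F_e(t)\le F^{\max}\triangleq\max_{e'}T_{e'}+R_{\max}.
\end{equation}
Define the constants
\begin{align*}
D&\triangleq A_{\max}+d_{\max}R_{\max},\\
B&\triangleq|\V||\C|D^2+3|\E|DF^{\max},
\end{align*}
and let $\mathbf1$ be the all-ones rate vector. The following statement
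contains \cite[Theorem~3]{PM14}.

\begin{theorem}[Maximal Stability of $\TB$]\label{th:main}
In the model of Section~\ref{sec:model}, with non-overlapping tunnels and any
work-conserving forwarding, let $\TB$ use thresholds that satisfy \eqref{eq:T}.
\begin{itemize}
\item[(a)] If $\blam+\epsilon\mathbf1\in\Lambda(\V)$ for some $\epsilon>0$, then
for all $n\ge1$
\begin{equation}\label{eq:bound}
\frac1n\sum_{t=0}^{n-1}\sum_{i,c}\mean{Q_i^c(t)}\le\frac B\epsilon .
\end{equation}
In particular, the network is stable at every interior point of $\Lambda(\V)$.
\item[(b)] $\Lambda^{\TB}(\V)=\Lambda(\V)\supseteq\Lambda^\pi(\V)$ for all
$\pi\in\Pi$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The proof bounds the one-slot change of
\begin{equation}\label{eq:L}
L\triangleq\frac12\sum_{i,c}(Q_i^c)^2
+\sum_{e=(i,j)}\Big[\sum_cQ_j^cX_e^c+W_eG_e\Big].
\end{equation}
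Each term in the bracket removes one obstacle. The first charges a packet to the
next router as soon as it enters the tunnel, which cancels the uncontrolled
outputs $\phi_e^c$. The second replaces the on-off input $\mu_e$ by the constant
rate $r_e$.

\section{Further Consequences}

This section is not needed for Theorem~\ref{th:main}.

\subsection{Backlog and Threshold Size}

The $K$-slot drift bound of \cite{PM14} needs $K$ to be at least of order
$1/\epsilon$, and leads to a backlog bound of order $1/\epsilon^2$. For a fixed
network, \eqref{eq:bound} improves this to $1/\epsilon$.

The threshold of \cite{PM14} is quadratic in the tunnel length, whereas
\eqref{eq:T} is linear. As a condition on $M_e$ and $r_e$ alone, \eqref{eq:T} cannot
be lowered by more than one packet. To see this, take integers $M,r\ge1$ and one
tunnel with $M$ forwarders from a source to its destination. Give the input link
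capacity $N=(M+1)r-1$ and the other links capacity $r$, so that every rate below
$r$ can be supported. Run $\TB$ with padding and a threshold below $N$. A batch
of $N$ packets sent in slot $t$ is still wholly inside the tunnel at times
$t+1,\dots,t+M$, and blocks the input in those slots. The throughput is thus at
most $N/(M+1)<r$.

\subsection{The Variant BP-T2}

The policy BP-T2 of \cite[Sec.~V-D]{PM14} replaces the test $W_e(t)>0$ by
$W_e(t)>F_e(t)$. Its maximal stability for non-overlapping tunnels is stated
there without proof.

\begin{corollary}
Under the same assumptions, Theorem~\ref{th:main} holds for BP-T2, with $B$
increased by $|\E|R_{\max}F^{\max}$.
\end{corollary}
\begin{proof}
In Appendix~\ref{app:main}, only \eqref{eq:key} can fail, and only in a slot where
Lemma~\ref{lem:pot} does not apply. In such a slot $\mu_e=0$ and $F_e<T_e$, so
$W_e\le F_e\le F^{\max}$. With no input, $G_e$ cannot increase. Hence
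\eqref{eq:key} holds after $W_er_e\le R_{\max}F^{\max}$ is added to its right
side.
\end{proof}

\section{Conclusions}

For non-overlapping tunnels, the maximal stability of $\TB$ follows from the
usual one-slot backpressure calculation, once two terms per tunnel are added to
the quadratic Lyapunov function. The argument does not cover overlapping tunnels.
There a forwarder may spend its capacity on the packets of another tunnel, and
Lemma~\ref{lem:pot} can fail.

\appendices

\section{Proof of Lemma~\ref{lem:pot}}\label{app:pot}

\begin{proof}
Drop the index $e$, and let $g_k\triangleq F^1+\dots+F^k-kr$, so that
$G=\max_kg_k$. We must show that
\[
g_k(t+1)\le G(t)+\mu(t)-r,\qquad k=0,\dots,M.
\]
Let $k\ge1$. At most $\mu(t)$ packets enter the segment formed by the first $k$
forwarders, and at least $\min\{F^k(t),r\}$ leave it. Since $g_k-F^k=g_{k-1}-r$,
\begin{align*}
g_k(t+1)&\le g_k(t)+\mu(t)-\min\{F^k(t),r\}\\
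&=\max\{g_{k-1}(t),g_k(t)\}+\mu(t)-r\\
&\le G(t)+\mu(t)-r .
\end{align*}
For $k=0$ the claim reads $G(t)+\mu(t)\ge r$. Both summands are nonnegative, and
by hypothesis either $\mu(t)\ge r$ or $G(t)\ge F(t)-Mr\ge r$.
\end{proof}

\section{Proof of Lemma~\ref{lem:price}}\label{app:price}

\begin{proof}
Inequality \eqref{eq:price} is preserved under limits, so we may assume that some
policy in $\Pi$ is stable at $\blam$. Fix $q$, and mark one link of capacity $r_e$
in each tunnel $e$. Give a session $c$ packet the price $q_i^c$ when it arrives
exogenously at router $i$. Reset its price to $q_j^c$ whenever it crosses the
marked link of a tunnel that ends at $j$. Dummies carry no price.

In one slot at most $r_e$ packets cross the marked link of $e$, and each loses at
most $w_e(q)$. Packets leave the network at price zero. Hence the total price
$P(t)$ of the packets in the network satisfies
\[
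\mean{P(t)}\ge t\Big[\sum_{i,c}q_i^c\lambda_i^c-\sum_er_ew_e(q)\Big].
\]
Since $P(t)$ is at most $\max_{i,c}q_i^c$ times the total backlog, stability
forces the bracket to be at most zero.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

Write $\Delta Y\triangleq Y(t+1)-Y(t)$. Quantities without a time argument are
taken at slot $t$.

\subsection{The One-Slot Drift}

Besides \eqref{eq:Fmax}, we use two facts about $\TB$ on a tunnel $e=(i,j)$:
\begin{align}
\sum_c(Q_i^c-Q_j^c)\,\mu_e^c&=W_e\,\mu_e,\label{eq:max}\\
W_e\,\Delta G_e&\le W_e\,(\mu_e-r_e).\label{eq:key}
\end{align}
The first holds because only a session with differential backlog $W_e$ is ever
offered. The second is trivial if $W_e=0$. If $W_e>0$, then either
$\mu_e=\Rin_e\ge r_e$ or $F_e>T_e\ge(M_e+1)r_e$, and Lemma~\ref{lem:pot} applies.

Both $a_i^c$ and $b_i^c$ lie in $[0,D]$. Hence $|\Delta Q_i^c|\le D$ and
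$|\Delta W_e|\le2D$. By \eqref{eq:Q},
$Q_i^c(t+1)^2\le(Q_i^c-b_i^c)^2+2Q_i^ca_i^c+(a_i^c)^2$, so
\begin{equation}\label{eq:d1}
\Delta\big[\tfrac12(Q_i^c)^2\big]\le Q_i^c\,(a_i^c-b_i^c)+D^2 .
\end{equation}
This is also true at the destination of $c$, where $Q_i^c\equiv0$.

To the other terms of \eqref{eq:L} we apply the product rule
$\Delta(YZ)=Y\Delta Z+Z(t+1)\Delta Y$. At all times
$0\le G_e\le\sum_cX_e^c\le F^{\max}$. Thus \eqref{eq:X} and \eqref{eq:key} give,
respectively,
\begin{align}
\Delta\Big[\sum_cQ_j^cX_e^c\Big]
&\le\sum_cQ_j^c(\mu_e^c-\phi_e^c)+DF^{\max},\label{eq:d2}\\
\Delta[W_eG_e]&\le W_e(\mu_e-r_e)+2DF^{\max}.\label{eq:d3}
\end{align}

Now sum \eqref{eq:d1} over all pairs $(i,c)$, and \eqref{eq:d2} and \eqref{eq:d3}
over all tunnels. The constants add up to $B$, and the exogenous arrivals
contribute $\sum_{i,c}Q_i^cA_i^c$. Tunnel $e=(i,j)$ contributes
\[
\sum_c\big[Q_j^c\phi_e^c-Q_i^c\mu_e^c+Q_j^c(\mu_e^c-\phi_e^c)\big]
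+W_e(\mu_e-r_e),
\]
which equals $-r_eW_e$ by \eqref{eq:max}. So on every sample path
\begin{equation}\label{eq:drift}
\Delta L\le B+\sum_{i,c}Q_i^cA_i^c-\sum_er_eW_e .
\end{equation}

\subsection{From Drift to Stability}

Suppose that $\epsilon>0$ and that every price vector $q$ satisfies
\begin{equation}\label{eq:slack}
\sum_{i,c}q_i^c(\lambda_i^c+\epsilon)\le\sum_er_ew_e(q).
\end{equation}
Use \eqref{eq:slack} with $q=Q(t)$ in \eqref{eq:drift} and take expectations, which
are finite because the increments of the backlogs are bounded. The arrivals of
slot $t$ are independent of $Q(t)$, so
\[
\mean{\Delta L}\le B-\epsilon\sum_{i,c}\mean{Q_i^c(t)} .
\]
Summing over $t<n$, with $L(0)=0$ and $L(n)\ge0$, gives \eqref{eq:bound}. Together
with \eqref{eq:Fmax}, this shows that the network is stable.

If $\blam+\epsilon\mathbf1\in\Lambda(\V)$, then \eqref{eq:slack} holds by
Lemma~\ref{lem:price}. This proves (a).

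For (b), let $\blam\in\Lambda(\V)$ and $0<\theta<1$. Summing price differences
along a simple overlay path from $i$ to the destination of $c$ gives
$q_i^c\le\sum_ew_e(q)$. Therefore
\[
\delta\sum_{i,c}q_i^c\le\sum_er_ew_e(q),\qquad
\delta\triangleq\frac{\min_er_e}{|\V||\C|}.
\]
Add $1-\theta$ times this inequality to $\theta$ times \eqref{eq:price}. The result
is \eqref{eq:slack} for the rates $\theta\blam$, with $\epsilon=(1-\theta)\delta$.
Hence $\TB$ is stable at $\theta\blam$, and letting $\theta\to1$ gives
$\blam\in\Lambda^{\TB}(\V)$. Finally, $\Lambda^\pi(\V)\subseteq\Lambda(\V)$ holds by
definition for every $\pi\in\Pi$, including $\TB$.\hfill$\square$

\end{document}
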